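\documentclass[a4paper]{jpconf}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Conformal symmetry and large-depth limit of Gaussian processes for cubic steerable CNNs with white-noise filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many-channel convolutional neural networks (CNN) equivariant under motions of the plane are described by Gaussian processes (GP). We ask which GP is left at large depth when the activations are vector-valued and a cubic nonlinearity acts in coordinate space. The nonlinearity is the product $\bar z_1z_2z_3$ of three different channels, and the filters are radial white noises whose radius is sent to infinity after the number of channels. We show that the kernel recursion then commutes with the conformal group $SL(4,\R)$. For a nonzero bounded input with compact support, the rescaled kernel of layer $L$ converges to a member of an explicit six-parameter algebraic family, with uniform relative error $O((3/5)^L)$, if and only if the kernel of some layer takes values in a sector $|\arg z|\le\alpha<\pi/2$. This holds whenever the input vectors within each channel make angles at most $\alpha$ with each other.
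\end{abstract}

\section{Introduction}

As the number of channels grows, a convolutional neural network (CNN) with random filters turns into a Gaussian process (GP), whose kernel is computed layer by layer \cite{novak}. The behaviour of this recursion at large depth shows what a deep network does to a signal before training. For ordinary CNNs on a periodic grid it has been analysed near spatially uniform fixed points \cite{xiao}.

Steerable CNNs \cite{cohen,weiler} respect rotations as well as translations, and their activations can be vector fields. Demichev and Kryukov \cite{DK} connected such networks with the equivariant GPs of \cite{holderrieth}; kernel recursions for group convolutions were later derived in \cite{misof}. In the model of \cite{DK} the base space is two-dimensional, the filters are independent at different radial frequencies, and the nonlinearity is cubic. To make the recursion solvable, the nonlinearity is applied there in Fourier space. Different radial frequencies then never interact, and a single-mode kernel is essentially raised to the power $3^L$.

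In the present work we ask what happens at large depth when the cubic nonlinearity acts in coordinate space, where all frequencies interact. If its three factors come from different channels, the three features just listed combine to make the recursion conformally invariant. In contrast to \cite{halverson}, this symmetry is not built into the network: it acts on pairs of points and mixes the two arguments of the kernel. We use it to find the large-depth kernel in closed form, for filters of infinite radius and for all bounded compactly supported inputs whose directions in each channel stay within a fixed acute angle. Examples are a wind with a prevailing direction and any image with nonnegative intensities. No smallness or symmetry of the input is required. The precise result is the Theorem at the end of section~\ref{sec:main}.

The derivation draws on several known ideas. The kinematic map of Blaschke and Gr\"unwald (see also \cite{elekes}) lets us express one layer through John's X-ray transform \cite{john}. Self-consistent kernels become critical points of the X-ray inequality \cite{drury,christ84}, whose extremizers were found in \cite{drouot,flock}. We classify the critical points by the symmetrization method that Milman, Shabelman and Yehudayoff \cite{MSY} developed for intersection bodies; see \cite{lin} for related operators with other indices. We do not claim the positive case of this classification as new. Convergence of iterated intersection bodies near the ball was proved in \cite{FNRZ}, see also \cite{spektor}. We need global convergence, and for complex-valued functions. We use a splitting into bubbles as in \cite{struwe} and an energy comparison as in \cite{brendle}. For vector-valued activations this is not enough, since bubbles with different phases can repel each other. The additional step is to show that their phases obey the Kuramoto equation \cite{kuramoto} and lock before the bubbles can separate.

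\section{Deep many-channel CNNs with vector-valued activations and $SL(4,\R)$ symmetry}\label{sec:main}

\subsection{The kernel recursion}

We write points and vectors of the plane as complex numbers, so that a vector field transforms as $y(r)\mapsto e^{\ii\theta}y(e^{-\ii\theta}(r-t))$. A complex-linear steerable filter from vector fields to vector fields has angular mode zero, that is, it is radial \cite{weiler,DK}. Throughout, the input consists of bounded Borel fields $x_1,\dots,x_{n^0}$ with compact support, not all zero almost everywhere. The layers are
\begin{equation}\label{eq:net}
y^0_i=x_i,\qquad z^l_i(r)=\sum_{j=1}^{n^l}\int d^2u\,\bar\omega^l_{ij}(u)\,y^l_j(r+u),\qquad
y^{l+1}_i=\bar z^l_{3i-2}\,z^l_{3i-1}\,z^l_{3i},
\end{equation}
with $n^l=n$ for $l\ge1$. The product is a tensor-product nonlinearity (\textit{cf.} \cite{kondor}) and is again a vector field.

The filters are independent radial white noises on the disc $|u|<\varrho$. This means that their coefficients in an orthonormal basis of radial functions are independent circular complex Gaussians of variance $\sigma^2/n^l$. For $\varrho=\infty$ such a filter is also white in the radial frequency $p$, with respect to $p\,dp$. This is a continuum version of the prior of \cite{DK}.

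Put $\Gamma^l(r,r')=\frac1{n^l}\sum_iy^l_i(r)\bar y^l_i(r')$. The projection onto radial functions is the angular mean. Hence, given $y^l$, the fields $z^l_i$ are independent circular Gaussians with covariance $\hat K^l=\sigma^2\cF_\varrho\Gamma^l$, where
\begin{equation}\label{eq:F}
\cF_\varrho\Gamma(r,r')=\frac1{2\pi}\int_0^{2\pi}d\theta\int_{|u|<\varrho}d^2u\;\Gamma(r+u,\,r'+e^{\ii\theta}u).
\end{equation}
We use jointly measurable versions of all fields. Suppose that $\hat K^l(r,r')$ converges in probability, as $n\to\infty$, to a deterministic $K^l_\varrho(r,r')$, and that each of its moments is bounded uniformly in $n,r,r'$. This is true for $l=0$. Given $y^l$, the variable $\Gamma^{l+1}(r,r')$ is an average of $n$ independent terms with mean $|\hat K^l|^2\hat K^l$ and second moment at most $8\hat K^l(r,r)^3\hat K^l(r',r')^3$. So it converges in mean to $|K_\varrho^l|^2K^l_\varrho$, and its moments are bounded. Since \eqref{eq:F} is an integral against a finite measure, both properties pass to $\hat K^{l+1}$.

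Thus the finite-dimensional distributions of $z^L_i$ converge to those of a circular GP. We then let $\varrho\to\infty$, which is justified after \eqref{eq:key} below. With $\cF=\cF_\infty$, the kernels satisfy
\begin{equation}\label{eq:rec}
K^0=\sigma^2\cF\,\Gamma^0,\qquad K^{l+1}=\sigma^2\cF\big(|K^l|^2K^l\big).
\end{equation}

There are two obstacles to solving \eqref{eq:rec} at large depth: (1) the cube is simple in coordinate space and $\cF$ is simple in Fourier space, so neither space separates the recursion; (2) the kernel might spread, collapse, or split into pieces that drift apart. We remove the first by passing to functions on the motion group. The second is dealt with in sections~\ref{sec:split} and~\ref{sec:lock}.

\subsection{Conformal symmetry}

Let $H$ be the space of complex functions on $\R^4\setminus0$ that satisfy $f(tv)=t^{-2}f(v)$ for real $t\ne0$ and are square integrable on $S^3$. We regard it as a real Hilbert space with $\langle f,h\rangle=\re\int_{S^3}f\bar h$, and we write $\one=|v|^{-2}$. The sphere and the Grassmannian of two-dimensional subspaces $E\subset\R^4$ carry their invariant probability measures. The X-ray transform $Xf(E)$ is the mean of $f$ over $E\cap S^3$. Its adjoint $X^*V$ is, on $S^3$, the mean of $V$ over the planes through a point. Set
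\[
Tf=X^*\big(|Xf|^2Xf\big),\qquad N(f)=\int|Xf|^4=\langle Tf,f\rangle .
\]
We shall use the following consequence of polar coordinates.
\begin{itemize}
\item[$(*)$] If $\psi$ is homogeneous of degree $-k$ on a $k$-dimensional Euclidean space and $M$ is a linear isomorphism, the spherical mean of $\psi\circ M$ is $|\det M|^{-1}$ times that of $\psi$.
\end{itemize}

To $v=(a,b)\in\C^2=\R^4$ with $a\neq0$ we attach the motion $g_v(w)=(aw+b)/\bar a$. The motions that take $r$ to $r'$ correspond to the plane
\[
E(r,r')=\{(a,\ \bar ar'-ar):a\in\C\}.
\]
These planes form a dense open set of full measure, so functions of $E$ can be viewed as kernels. The parametrization of $E(r,r')$ by $a$ multiplies areas by
\[
\tau(r,r')=\big[1+2|r|^2+2|r'|^2+(|r|^2-|r'|^2)^2\big]^{1/2}.
\]
By $(*)$, the mean of $f(a,\bar ar'-ar)$ over $|a|=1$ equals $\tau^{-1}Xf$.

Fix $v$ with $|a|=1$. The plane $E(w,g_vw)$ is spanned by $v$ and $v_w=(\ii a,-\ii b-2\ii aw)$. The projection of $v_w$ to $v^\perp$ has length $\tau(w,g_vw)/|v|$, and $|\det(v,v_w,\partial_1v_w,\partial_2v_w)|=4$. As $w$ varies, this projection runs over an affine plane, with element of solid angle $4|v|^2\tau^{-3}d^2w$ and total solid angle $2\pi$. Hence for bounded $V$
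\begin{equation}\label{eq:adj}
\int d^2w\,(\tau^{-3}V)(w,g_vw)=\frac\pi2\,X^*V(v).
\end{equation}
In \eqref{eq:F} with $\varrho=\infty$ we integrate over the graph of a motion taking $r$ to $r'$, and then average over such motions. Therefore
\begin{equation}\label{eq:key}
\cF(\tau^{-3}V)=\frac\pi2\,\tau^{-1}XX^*V .
\end{equation}
In particular $\cF\tau^{-3}=\frac\pi2\tau^{-1}$. By induction $|K^l_\varrho|\le C_l\tau^{-1}$, and $K^l_\varrho\to K^l$ by dominated convergence. With $\mu=\pi\sigma^2/2$, the recursion \eqref{eq:rec} becomes
\begin{equation}\label{eq:conj}
K^l=\mu^{-1/2}\,\tau^{-1}\,XT^lf_0,\qquad f_0=\mu^{3/2}X^*(\tau^3\Gamma^0).
\end{equation}
By \eqref{eq:adj}, on $|a|=1$ the function $f_0$ is a positive multiple of $\sum_j\int x_j(w)\bar x_j(g_vw)\,d^2w$. This is continuous, vanishes for large $|b|$, and is positive at the identity. So $f_0$ is continuous on $S^3$ and nonzero.

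Let $g\in SL(4,\R)$, and let $\tau_g(E)$ be the factor by which $g$ multiplies areas in $E$. By $(*)$, the map $f\mapsto f\circ g$ is unitary and $X(f\circ g)(E)=\tau_g(E)^{-1}Xf(gE)$. The tangent space of the Grassmannian is $\operatorname{Hom}(E,\R^4/E)$, so $E\mapsto gE$ has Jacobian $\tau_g^{-4}$. Thus $N$ is invariant, and its gradient $4T$ \textit{commutes with} $G=U(1)\times SL(4,\R)$, where $U(1)$ acts by constant phases. On pairs $(r,r')$ the group $SL(4,\R)$ acts by conformal maps of the metric $|dr|^2-|dr'|^2$.

We also need $N$ in an affine chart. Below, $c$ and $C$ denote positive constants. Put $\phi(\bx)=f(1,\bx)$ for $\bx\in\R^3$, so that $\|f\|^2=\pi^{-2}\int|\phi|^2$, and put $\bx_s=(1-s)\bx+s\by$. Drury's identity \cite{drury,flock} states that
\begin{equation}\label{eq:drury}
\int\prod_{j=1}^4Xf_j=c\,\Lambda(\phi_1,\dots,\phi_4),\qquad
\Lambda=\int_{\R^2}ds\,dt\int d\bx\,d\by\;\phi_1(\bx)\phi_2(\by)\phi_3(\bx_s)\phi_4(\bx_t).
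\end{equation}
Apply the Cauchy--Schwarz inequality to each of the three pairings of the factors. The inner integral is then at most $\prod\|\phi_j\|_2$ times
\begin{equation}\label{eq:weight}
\max\big(|s-t|,\ |s||1-t|,\ |t||1-s|\big)^{-3/2}.
\end{equation}
The maximum vanishes only at $(0,0)$ and $(1,1)$, where it is comparable to the distance. Away from these points it exceeds $c(1+|s|)(1+|t|)$. So \eqref{eq:weight} is integrable, $X:H\to L^4$ and $X^*:L^{4/3}\to H$ are bounded, and $T$ is a continuous cubic map of $H$.

The operator $X^*X$ commutes with rotations. Evaluating it on the zonal harmonic $\sin((2k+1)\vartheta)/\sin\vartheta$ at the pole gives the eigenvalue $1/(2k+1)$ in degree $2k$. Hence $X:H\to L^2$ is injective and compact. With $u=Xf$, the derivative
\[
T'(f)h=X^*\big(2|u|^2Xh+u^2\overline{Xh}\big)
\]
is symmetric. It is compact for bounded $u$, and so for all $u\in L^4$ by approximation. For real $h_1,h_2$ of degree $2k$,
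\begin{equation}\label{eq:spec}
T'(\one)(h_1+\ii h_2)=\frac{3h_1+\ii h_2}{2k+1}.
\end{equation}

\subsection{Self-consistent solutions}

Since $T\one=\one$, the orbit
\[
\cM=G\one=\big\{e^{\ii\theta}(\det Q)^{1/4}/Q:\ Q\ \text{a positive definite quadratic form on }\R^4\big\}
\]
consists of fixed points of norm one. We call them bubbles. If forms of determinant one are unbounded, a subsequence of them tends to infinity almost everywhere. So every sequence of bubbles has a subsequence that either converges in its parameters or tends weakly to zero. In particular $\cM$ is an embedded manifold. By \eqref{eq:spec} and invariance, its tangent space at $\beta$ is $\ker(1-T'(\beta))$, and tangent vectors satisfy $|\zeta|\le C\|\zeta\|\,|\beta|$ pointwise.

Fix $0\le\alpha<\pi/2$. Let $\cS=\{f\in H:\re f\ge|f|\cos\alpha\}$ be the set of functions with values in the sector $|\arg z|\le\alpha$, which includes $0$. It is a closed convex cone, preserved by $T$ and by $SL(4,\R)$.

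\begin{lemma}\label{lem:fixed}
Every nonzero $f\in\cS$ with $Tf=f$ is a bubble.
\end{lemma}

\begin{proof}
\textit{Smoothness and phase.} Let $P$ project onto the harmonics up to a degree so large that $\|(1-P)T'(f)\|<1$. By the implicit function theorem, all fixed points $h$ near $f$ satisfy $h=\Psi(Ph)$ with a smooth map $\Psi$. So $f\circ g=\Psi((Pf)\circ g)$ is a smooth $H$-valued function of $g\in SO(4)$ near the identity. By the Sobolev embedding, $f$ is smooth.

The planes through any point cover $\R^4$, so $f=Tf$ gives $\re f>0$ everywhere. Let $\theta=\max\arg f$. The function $h=\operatorname{Im}(e^{-\ii\theta}f)\le0$ vanishes somewhere and equals $X^*(|Xf|^2Xh)$. For the same reason $h=0$. We may thus assume $f>0$.

\textit{Symmetrization.} In the chart, $\phi$ is comparable to $(1+|\bx|)^{-2}$ and $|\nabla\phi|\le C(1+|\bx|)^{-3}$. Write $\bx=(\bx',\xi)$ with $\xi\in\R$. For fixed $\bx'$ and almost every level $\lambda>0$, the set $\{\phi(\bx',\cdot)>\lambda\}$ has finitely many components $I=(I^-,I^+)$, and $\partial_\xi\phi\ne0$ at their ends. Let $c_I$ be the midpoint of $I$. Put $\psi(\bx)=c_I\,\partial_\xi\phi(\bx)$, where $I$ is the component at level $\phi(\bx)$ with an end at $\xi$, and put $\psi=0$ where $\partial_\xi\phi=0$. Both ends lie on one level, so $|c_I|\le C(1+|\bx|)$ and $|\psi|\le C\phi$. For bounded continuous $q$, a change of variables gives
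\begin{equation}\label{eq:coarea}
\int\psi\,q\,d\xi=\int_0^\infty d\lambda\sum_Ic_I\big(q(I^-)-q(I^+)\big).
\end{equation}
Taking $q=\phi$ shows that $\int\psi\phi=0$. Since $Tf=f$, the form $\Lambda$ vanishes when one argument is $\psi$ and the other three are $\phi$.

Add these four identities, write each $\phi$ as $\int d\lambda\sum_I1_I$, and use \eqref{eq:coarea}. All integrals converge absolutely, and we get
\begin{equation}\label{eq:D}
\int ds\,dt\,d\bx'd\by'\,d^4\lambda\sum_{I_1,\dots,I_4}\mathcal D=0,\qquad
\mathcal D=-\sum_jc_j\frac{\partial\mathcal A}{\partial c_j}.
\end{equation}
Here $(s_1,\dots,s_4)=(0,1,s,t)$, and $I_j$ is a component over $\bx'_{s_j}$ at level $\lambda_j$. The quantity $\mathcal A$ is the area of
\[
\{(\xi,\eta):(1-s_j)\xi+s_j\eta\in I_j,\ j=1,\dots,4\},
\]
as a function of the midpoints $c_j$ with the lengths fixed. For distinct $s_j$ the four strips are pairwise transversal, so $\mathcal A$ is $C^1$. It is even, and by the Brunn--Minkowski inequality $\sqrt{\mathcal A}$ is concave on its support. Hence $\mathcal D\ge0$.

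\textit{Chords.} Suppose that $\partial_\xi\phi=0$ and $\partial^2_\xi\phi<0$ at both $\bx$ and $\by$. We claim that $\partial_\xi\phi(\bx_s)=0$ for $0<s<1$. If this fails for some $s$, choose $t\notin\{0,1,s\}$, $\lambda_3=\phi(\bx_s)$ and $\lambda_4<\phi(\bx_t)$. Let $I_3$ end at $\bx_s$ and let $I_4$ contain $\bx_t$. For all nearby parameters, $|I_3|$ stays bounded below and $I_4$ contains a fixed interval around $\bx_t$. Choose $\lambda_1,\lambda_2$ just below $\phi(\bx),\phi(\by)$, so that $I_1,I_2$ are very short intervals around $\bx,\by$.

Then the fourth strip imposes no constraint, and $\mathcal A$ depends locally only on $z=c_3-(1-s)c_1-sc_2$. Exactly one end of $I_3$ lies in the much shorter open interval $(1-s)I_1+sI_2$. So $z\ne0$, $\mathcal A'(z)\ne0$, and $\mathcal D=-z\mathcal A'(z)>0$. This persists on an open set of parameters, which contradicts \eqref{eq:D}.

\textit{Conclusion.} Let $F=1/f$, and let $v_0$ be a point where the Hessian $D^2F$ is positive definite. A minimum point of $F$ on $S^3$ is such a point. Take $0\ne e\in W=\ker dF(v_0)$. After applying $SL(4,\R)$, the point $v_0$ is the origin of the chart and $e$ is the $\xi$-direction. Near the origin $\{\partial_\xi\phi=0\}$ is a smooth graph on which $\partial_\xi^2\phi<0$. It contains its chords, so it is flat. Thus $\partial_eF$ vanishes near $v_0$ on a hyperplane, and
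\[
D^3F(v_0)(e,v,v)=0\quad\text{whenever}\quad D^2F(v_0)(e,v)=0 .
\]
Give $W$ the metric $D^2F(v_0)$. The cubic form $D^3F(v_0)(v,v,v)$ then has zero derivative along the unit sphere of $W$. Being odd, it vanishes on $W$. Also $D^3F(v_0)(v_0,\cdot,\cdot)=0$ by homogeneity, so $D^3F(v_0)=0$. Hence $D^2F$ is constant on each component of the open set where it is positive definite. Such a component is therefore also closed in $\R^4\setminus0$. So $F$ is a positive definite quadratic form, and $Tf=f$ fixes its normalization.
\end{proof}

\subsection{Almost self-consistent solutions}\label{sec:split}

The next lemma locates a bubble inside any function on which $N$ is not small. Statements of this kind for Radon-like transforms are due to Christ \cite{christ11}.

\begin{lemma}\label{lem:inverse}
If $f\ge0$, $\|f\|\le1$ and $N(f)\ge\eta>0$, then $\langle f,\beta\rangle\ge c(\eta)>0$ for some positive bubble $\beta$.
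\end{lemma}

\begin{proof}
All constants depend only on $\eta$. Since \eqref{eq:weight} is integrable, we can restrict $(s,t)$ in \eqref{eq:drury} to a compact set $\Omega$ on which $0,1,s,t$ are distinct, and keep $\Lambda_\Omega(\phi)\ge c$. For indicator functions, $\Lambda_\Omega$ is at most $C$ times the product of the measures of any two of the four sets.

Split $\phi$ over the sets $E_j=\{2^j\le\phi<2^{j+1}\}$, for which $\sum4^j|E_j|\le C$. A term of $\Lambda_\Omega$ whose indices, once ordered, are $j_1\ge\dots\ge j_4$ is at most
\[
C2^{j_1+\dots+j_4}|E_{j_1}||E_{j_2}|\le C2^{j_4-j_1}4^{j_1}|E_{j_1}| .
\]
So the terms with $j_1-j_4>M$ contribute at most $C\sum_{k>M}k^22^{-k}$, and we can discard them for a fixed large $M$. The sets $W_j=E_j\cup\dots\cup E_{j+M}$ then satisfy $\sum16^j\Lambda_\Omega(1_{W_j})\ge c$ and $\sum4^j|W_j|\le C$. For one of them, $W=W_j$, we have $4^j\Lambda_\Omega(1_W)\ge c|W|>0$. It follows that $4^j|W|\ge c$ and $\Lambda_\Omega(1_W)\ge c|W|^2$. After a dilation, which belongs to $SL(4,\R)$,
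\[
|W|=1,\qquad\phi\ge c\,1_W,\qquad\Lambda_\Omega(1_W)\ge c .
\]

Let $\chi=|\widehat{1_W}|$. Let $\Theta(k)$ and $\tilde\Theta(k)$ be the $L^2(ds)$ norms of $\chi(sk)$ and $\chi((1-s)k)$ over the projection of $\Omega$ to the $s$-axis. Dropping the fourth factor in $\Lambda_\Omega$ and taking Fourier transforms gives $\int\chi\Theta\tilde\Theta\,dk\ge c$. All three factors are bounded, and $\int\chi\tilde\Theta\le C$ by the Plancherel theorem. So $\Theta\ge c$ on a bounded set $\Xi$ of measure $c$.

Let $Z$ be the difference of two independent uniform points of $W$, so that $\chi(k)^2=\mathbb E\cos(k\cdot Z)$. As in Esseen's inequality, majorize the $s$-integral by a Fej\'er kernel with spectrum in $[-1,1]$. This gives $\Theta(k)^2\le C\,\mathbb P(|k\cdot Z|\le1)$. For $k_1,k_2,k_3$ independent and uniform in $\Xi$, Jensen's inequality yields $\mathbb P(\max_i|k_i\cdot Z|\le1)\ge c$.

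The determinant $d=\det(k_1,k_2,k_3)$ is a linear form in the components of the $k_i$ along any fixed direction. By \cite{BLL}, the integral of a product of nonnegative functions of linear forms does not decrease under symmetric decreasing rearrangement of the functions. So Steiner symmetrization of $\Xi$ does not decrease $\mathbb P(|d|<\delta)$. This probability is therefore at most its value for a centred ball, which tends to zero with $\delta$.

Hence there are $k_1,k_2,k_3$ and $\by$ such that $|d|\ge c$ and $W$ meets $\{\max_i|k_i\cdot(\bx-\by)|\le1\}$ in measure at least $c$. The required bubble is $|d|^{1/2}\big(1+\sum_i(k_i\cdot(\bx-\by))^2\big)^{-1}$.
\end{proof}

For bubbles $\beta_i=e^{\ii\theta_i}|\beta_i|$ we put $U_i=X|\beta_i|$ and define the overlaps
\[
\eps_{ij}=\langle|\beta_i|,|\beta_j|\rangle=\int U_i^3U_j=\int U_iU_j^3 .
\]

\begin{lemma}\label{lem:split}
Let $h_n\in\cS$ be bounded in $H$, with $h_n-Th_n\to0$. Along a subsequence, $h_n=\sum_{i=1}^m\beta_{i,n}+o(1)$ for some $m\ge0$ and bubbles $\beta_{i,n}\in\cS$ whose mutual overlaps tend to zero.
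\end{lemma}

\begin{proof}
We may assume that $\|h_n\|$ has a positive limit. Then $N(|h_n|)\ge N(h_n)=\|h_n\|^2+o(1)$. By Lemma~\ref{lem:inverse}, after applying elements of $SL(4,\R)$ we have $\int\re h_n\ge\cos\alpha\int|h_n|\ge c$. So a subsequence converges weakly to some $\beta\in\cS\setminus0$. By compactness, $u_n=Xh_n$ tends to $u=X\beta$ in $L^p$ for all $p<4$. Hence $T\beta=\beta$. By Lemma~\ref{lem:fixed}, $\beta$ is a bubble, and so $u$ is bounded.

The function $|u_n|^2u_n-|u|^2u-|u_n-u|^2(u_n-u)$ is bounded by $C(|u_n-u|+|u_n-u|^2)$, so it tends to zero in $L^{4/3}$. Thus $r_n=h_n-\beta$ satisfies $r_n-Tr_n\to0$. By bounded convergence, $r_n$ differs by $o(1)$ from
\[
X^*\big(|u_n|^2u_n1_{\{|u_n-u|>1\}}\big)\in\cS .
\]
Also $\|r_n\|^2=\|h_n\|^2-1+o(1)$. We can therefore repeat the argument, and it stops after finitely many steps. Finally, $\langle r_n,|\beta|\rangle\to0$. Since $\cos\theta_j\ge\cos\alpha$ for each later bubble, its overlap with $\beta$ tends to zero.
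\end{proof}

\begin{lemma}\label{lem:overlap}
We have $\|U_i^2U_j\|_{4/3}\le\eps_{ij}^{3/4}$, and $\int U_i^2U_j^2=o(\eps_{ij})$ as $\eps_{ij}\to0$.
\end{lemma}

\begin{proof}
The first claim is H\"older's inequality for $(U_i^3U_j)^{5/6}(U_iU_j^3)^{1/6}$. For the second we may take $U_j=1$ and $U_i=U=1/\tau_g$, where $g=\operatorname{diag}(d_1,\dots,d_4)$ with $d_1\ge\dots\ge d_4>0$. Put $M_1=d_1d_2$ and $M_2=d_1d_3$. Then $1\le M_2\le M_1$, and $M_1\ge1/\eps_{ij}\to\infty$. In the unit Pl\"ucker coordinates of $E$ we have $\tau_g^2=\sum_{a<b}d_a^2d_b^2p_{ab}^2$, so
\[
\max(M_1|p_{12}|,M_2|p_{13}|)\le\tau_g\le M_1|p_{12}|+M_2 .
\]
The vector $p=(p_{12},p_{13},p_{14})$ is isotropic. Its squared length is that of the projection of a unit vector to $E$, and is uniform on $[0,1]$. So $p$ has density $1/(2\pi|p|)$ on the unit ball, which lies between $1/(2\pi)$ and $|p_{13}p_{14}|^{-1/2}$. Consequently, for fixed $R$,
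\[
\eps_{ij}\ge\frac c{M_1}\log\Big(1+\frac{M_1}{2M_2}\Big),\qquad
\mathbb P(\tau_g\le R)\le\frac{CR^{3/2}}{M_1\sqrt{M_2}}=o(\eps_{ij}).
\]
Integrate $U^2\le(U+U^3)/R+R^21_{\{\tau_g\le R\}}$ and then let $R\to\infty$.
\end{proof}

\subsection{Phase locking and convergence}\label{sec:lock}

\begin{proposition}
Let $\alpha<\pi/2$ and $f\in\cS\setminus0$. There are $\gamma>0$ and $\beta\in\cM$ such that $\gamma^{-3^l}T^lf=\beta+O((3/5)^l)$ in $H$. If $f$ is continuous, this holds uniformly on $S^3$.
\end{proposition}

The bound on $\alpha$ cannot be improved here. The function $\ii v_1v_2/|v|^4$ has values in $\re z\ge0$, and all its iterates are odd in $v_1$.

\begin{proof}
\textit{Monotonicity.} Put $e_l=T^lf/\|T^lf\|$, $N_l=N(e_l)>0$ and $\kappa_l=\|Te_l\|$. The Cauchy--Schwarz and H\"older inequalities give
\[
N_l\le\kappa_l=\langle Te_l,e_{l+1}\rangle\le N_l^{3/4}N_{l+1}^{1/4}.
\]
So $N_l\le\kappa_l\le N_{l+1}$, and the increments $\Delta_l=N_{l+1}-N_l$ are summable. Both $\|Te_l-N_le_l\|^2=\kappa_l^2-N_l^2$ and $\|e_{l+1}-e_l\|^2=2-2N_l/\kappa_l$ are $O(\Delta_l)$.

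Let $J(h)=\frac12\|h\|^2-\frac14N(h)$, with gradient $J'(h)=h-Th$. Then $h_l=N_l^{-1/2}e_l$ satisfies
\begin{equation}\label{eq:grad}
h_{l+1}-h_l=-J'(h_l)+O(\Delta_l),\qquad\|J'(h_l)\|^2=O(\Delta_l),\qquad J(h_l)=\frac1{4N_l}.
\end{equation}
Lemma~\ref{lem:split} applies to every subsequence of $h_l$. So $\|h_l\|^2=1/N_l$ decreases to an integer $m\ge1$, and along the whole sequence
\[
h_l=\Sigma+w,\qquad\Sigma=\sum_{i=1}^m\beta_i,\qquad w\to0,\qquad\eps=\sum_{i\ne j}\eps_{ij}\to0 .
\]
We suppress the index $l$ where possible, and write $\beta_i=g_i\one$ with $g_i\in G$. For bounded $h,h'$ we have $|\langle g_ih,g_jh'\rangle|\le\|h\|_\infty\|h'\|_\infty\eps_{ij}$. So $g_i^{-1}g_j\to0$ weakly for $i\ne j$.

Minimize $\|h_l-\sum g_ib_i\|$ over $b_i$ in a fixed compact neighbourhood of $\one$ in $\cM$. The minimum is $o(1)$ and the cross terms are $O(\eps)$, so the minimizers tend to $\one$. Replace $\beta_i$ by $g_ib_i$. The properties above are kept, $|\theta_i|\le\alpha+o(1)$, and now $P_iw=0$ for large $l$, where $P_i$ projects onto the tangent space of $\cM$ at $\beta_i$.

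\textit{The remainder.} We claim that $\|w\|\le C\|J'(h_l)-J'(\Sigma)\|$ for large $l$. Otherwise $\tilde w=w/\|w\|$ satisfies $\tilde w-T'(\Sigma)\tilde w\to0$ along a subsequence, on which we may assume that $g_i^{-1}\tilde w$ has a weak limit $w^i$. By Lemma~\ref{lem:overlap}, $T'(\Sigma)-\sum T'(\beta_i)\to0$ in norm. Since $T'(\one)$ is compact,
\[
\tilde w=\sum_ig_iT'(\one)w^i+o(1).
\]
Applying $g_i^{-1}$ and taking weak limits gives $w^i=T'(\one)w^i$. So $w^i$ is tangent to $\cM$ at $\one$. It is also orthogonal to the tangent space, hence zero. Then $\tilde w\to0$, a contradiction.

Since $J'(\Sigma)=\sum T\beta_i-T\Sigma$ contains only mixed products, Lemma~\ref{lem:overlap} and \eqref{eq:grad} give
\begin{equation}\label{eq:w}
\|J'(\Sigma)\|^2+\|w\|^2=O(\eps^{3/2}+\Delta_l).
\end{equation}

\textit{The energy.} If no index occurs three or more times in $U_aU_bU_cU_d$, the indices split into two pairs of distinct ones. By Lemma~\ref{lem:overlap} the integral of such a product is $o(\eps)$. Put $\theta_{ij}=\theta_i-\theta_j$ and $I=\sum_{i\ne j}\eps_{ij}\cos\theta_{ij}$. Then $\|\Sigma\|^2=m+I$ and $N(\Sigma)=m+4I+o(\eps)$. Using \eqref{eq:w} we obtain
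\begin{equation}\label{eq:energy}
0\le J(h_l)-\frac m4=-\frac12\sum_{i\ne j}\eps_{ij}\cos\theta_{ij}+o(\eps)+O(\Delta_l).
\end{equation}
The cosines can be negative, so this alone does not control $\eps$.

\textit{Motion of the bubbles.} Let primes on $\beta_i,\theta_i,w$ denote their values at step $l+1$. We have $g_i^{-1}h_{l+1}\to\one$ weakly. Along subsequences each $g_i^{-1}\beta_j'$ either converges in $\cM$ or tends weakly to zero, and at most one of them converges because the overlaps vanish. So exactly one tends to $\one$. We can thus label the bubbles successively in $l$ so that $d=\max_i\|\beta'_i-\beta_i\|\to0$.

The manifold $\cM$ is smooth and homogeneous. Hence $\beta'_i-\beta_i$ is tangent at $\beta_i$ up to $O(d^2)$, and $\|P_iw'\|\le Cd\|w'\|$. Moreover $\|P_iP_j\|\le C\eps$ for $i\ne j$. So \eqref{eq:grad} gives
\[
\beta_i'-\beta_i=P_i(h_{l+1}-h_l)+o(d)=-P_iJ'(h_l)+O(\Delta_l)+o(d).
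\]
Let $\zeta$ be a unit tangent vector at $\beta_i$. Then $T'(\beta_i)\zeta=\zeta$ and $|X\zeta|\le CU_i$, so $\|\zeta-T'(\Sigma)\zeta\|\le C\eps^{3/4}$. By \eqref{eq:w},
\[
-\langle J'(h_l),\zeta\rangle=\Big\langle T\Sigma-\sum_jT\beta_j,\ \zeta\Big\rangle+O(\eps^{3/2}+\Delta_l).
\]
On the right, the terms quadratic in $\beta_i$ sum to $\sum_{j\ne i}\langle T'(\beta_i)\beta_j,\zeta\rangle=\sum_{j\ne i}\langle\beta_j,\zeta\rangle$, which is $O(\eps)$. The other terms are $o(\eps)$, as in the energy. Therefore $d=O(\eps+\Delta_l)$ and
\[
\beta_i'-\beta_i=\sum_{j\ne i}P_i\beta_j+o(\eps)+O(\Delta_l).
\]
Pairing with $\ii\beta_i$ yields the Kuramoto equation
\begin{equation}\label{eq:kuramoto}
\theta_i'-\theta_i=\sum_{j\ne i}\eps_{ij}\sin(\theta_j-\theta_i)+o(\eps)+O(\Delta_l).
\end{equation}

\textit{Only one bubble.} By \eqref{eq:kuramoto}, the bounded sequence $V_l=\sum_i\theta_i^2$ satisfies
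\[
V_l-V_{l+1}=\sum_{i\ne j}\eps_{ij}\theta_{ij}\sin\theta_{ij}+o(\eps)+O(\Delta_l).
\]
For large $l$ we have $|\theta_{ij}|\le\alpha+\pi/2<\pi$. On this interval $\theta\sin\theta+\delta\cos\theta\ge c$ for some small $\delta>0$. Combining this with \eqref{eq:energy} gives
\[
\eps\le C(V_l-V_{l+1})+C'\Delta_l .
\]
So $\eps$ is summable in $l$, and then so is $d$. Each $\beta_i$ converges in $H$, hence $h_l$ converges to a nonzero fixed point in $\cS$. By Lemma~\ref{lem:fixed} the limit is a bubble $\beta$, and $m=1$.

\textit{The rate.} Now $\eps=0$, and \eqref{eq:energy} reads $1-N_l\le C(N_{l+1}-N_l)$. So $1-N_l$ and $\Delta_l$ decay geometrically, and $b_l=e_l-\beta$ satisfies $\|b_l\|=O(\rho^l)$ for some $\rho<1$. By \eqref{eq:spec}, the derivative of $e\mapsto Te/\|Te\|$ at $\beta$ is the identity on the tangent space. It preserves the orthogonal complement and has norm $3/5$ there. The two components of $b_l$ thus obey
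\[
\|b_l^\parallel\|\le C\sum_{k\ge l}\|b_k\|^2,\qquad\|b^\perp_{l+1}\|\le\tfrac35\|b_l^\perp\|+C\|b_l\|^2 .
\]
This replaces $\rho$ by $\max(\rho^2,3/5)$, provided $\rho^2\ne3/5$, which we can arrange by enlarging $\rho$ slightly. After finitely many repetitions $\|b_l\|=O((3/5)^l)$.

In particular $\log\kappa_l=O((3/5)^l)$. From $\|T^{l+1}f\|=\kappa_l\|T^lf\|^3$ we get, for some $\gamma>0$,
\[
\log\|T^lf\|=3^l\log\gamma-\sum_{k\ge l}3^{l-k-1}\log\kappa_k=3^l\log\gamma+O((3/5)^l).
\]

\textit{Uniform convergence.} Let $b$ be continuous. Along any great half-circle and for every $t>0$,
\[
\int_0^\pi|b|\,d\vartheta\le2t\|b\|_\infty+Ct^{-1/2}\Big(\int_0^\pi|b|^2\sin^2\vartheta\,d\vartheta\Big)^{1/2}.
\]
Optimize in $t$, cube, and average over the half-circles starting at a given point. This gives $X^*[(X|b|)^3]\le C\|b\|_\infty\|b\|^2$ everywhere. Since $|T(\beta+b)-\beta|\le CX^*[X|b|+(X|b|)^3]$, the Jensen and Young inequalities give, for large $l$,
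\[
\|b_{l+1}\|_\infty\le C\big(\|b_l\|+\|b_l\|_\infty^{1/3}\|b_l\|^{2/3}+\|b_l\|_\infty\|b_l\|^2\big)\le\tfrac12\|b_l\|_\infty+C\|b_l\| .
\]
Hence $\|b_l\|_\infty=O((3/5)^l)$.
\end{proof}

\subsection{The limiting kernel}

Suppose that some $K^l$ takes values in the sector $|\arg z|\le\alpha<\pi/2$. By \eqref{eq:conj}, $T^{l+1}f_0$ is then a continuous nonzero element of $\cS$. For a bubble, $|X\beta|$ is bounded below, so the Proposition gives
\[
K^L=\gamma^{3^L}\mu^{-1/2}\tau^{-1}X\beta\;\big(1+O((3/5)^L)\big),\qquad\beta=e^{\ii\theta}(\det Q)^{1/4}/Q ,
\]
uniformly in $r,r'$. It remains to compute $K=\mu^{-1/2}\tau^{-1}X\beta$.

As a limit of covariances, $K$ is a covariance. So $e^{\ii\theta}=1$ and $K$ is symmetric. Write $a=a_0+\ii a_1$. On $E(r,r')$ we have $b=a_0(r'-r)-\ii a_1(r+r')$, so exchanging $r$ and $r'$ amounts to the reflection $a_0\mapsto-a_0$. Since $X$ is injective, $Q$ is even in $a_0$. Write $S[u]=u^{\mathsf T}Su$ for $u\in\C=\R^2$. Completing the square and rescaling $Q$, we have
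\[
Q=p\,a_0^2+q\,a_1^2+S[b+2\ii a_1r_0],\qquad p,q>0,\quad S>0,\quad\det S=1,\quad r_0\in\C .
\]
Move the origin to $r_0$. On $E(r,r')$, $Q$ is a binary form in $(a_0,a_1)$ with determinant
\[
pq+q\,S[r-r']+p\,S^{-1}[r+r']+(|r|^2-|r'|^2)^2 .
\]
By $(*)$, the mean of $1/Q$ over $|a|=1$ is the inverse square root of this determinant. With $A=qS$, $B=pS^{-1}$ and $\lambda^4=pq$, the kernel $K$ becomes
\begin{equation}\label{eq:KAB}
K_{A,B}(r,r')=\frac{\sqrt{2/\pi}\;\lambda/\sigma}{\sqrt{\lambda^4+A[r-r']+B[r+r']+(|r|^2-|r'|^2)^2}}\,,\qquad AB=\lambda^4I_2 .
\end{equation}
The inequality $K(r,-r)\le K(r,r)$ forces $A\ge B$.

Conversely, every pair of symmetric matrices $A\ge B>0$ with $AB=\lambda^4I_2$ comes from such a form $Q$, so \eqref{eq:KAB} is a fixed point of \eqref{eq:rec}. It is also a covariance. Indeed, $h^{-1/2}$ is a positive mixture of the exponentials $e^{-th}$. For the expression $h$ under the root, $e^{-th}$ is a factor of the form $\psi(r)\psi(r')$ times the positive definite kernels $e^{2t\,r^{\mathsf T}(A-B)r'}$ and $e^{-t(|r|^2-|r'|^2)^2}$.

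Finally, a kernel that is uniformly close in ratio to a positive one takes values in a narrow sector. Also, if any two nonzero values of each $x_j$ make an angle at most $\alpha$, then $\Gamma^0$ and $K^0$ take values in $|\arg z|\le\alpha$. We have proved the following.

\begin{theorem}
Consider the network \eqref{eq:net} with radial white-noise filters and a nonzero bounded input with compact support. Let $K^L$ be the kernel of the GP obtained at layer $L$ as $n\to\infty$ and then $\varrho\to\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] For some $l$ and some $\alpha<\pi/2$, all values of $K^l$ lie in the sector $|\arg z|\le\alpha$.
\item[(ii)] There are $\gamma,\lambda>0$, a point $r_0$, and symmetric $2\times2$ matrices $A\ge B>0$ with $AB=\lambda^4I_2$ such that, uniformly in $r,r'\in\R^2$ as $L\to\infty$,
\begin{equation}\label{eq:main}
K^L(r,r')=\gamma^{3^L}K_{A,B}(r-r_0,r'-r_0)\,\Big(1+O\big((3/5)^L\big)\Big).
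\end{equation}
\end{itemize}
Both hold if, within each input channel, any two nonzero vectors make an angle at most $\alpha<\pi/2$. Each kernel $K_{A,B}$ allowed in (ii) is a covariance and is reproduced exactly by one layer.
\end{theorem}

The constant in the error term depends on the input. By \eqref{eq:conj}, the parameters $A,B,r_0$ do not depend on $\sigma$, while $\gamma$ is proportional to $\sigma^3$. So under (i) exactly one weight variance gives a nonzero limiting GP without rescaling.

Some condition on the input is needed. The operator $\cF$ commutes with rotations of the first argument alone. Hence a vortex $x(r)=\chi(|r|)(r/|r|)^s$ with integer $s\ne0$ keeps its single angular mode, as in \cite{DK}. Then $K^L(0,0)=0$ for all $L$, and \eqref{eq:main} fails.

\section{Conclusion}

We have found the large-depth GP of a many-channel $SE(2)$-steerable CNN with vector-valued activations, white-noise filters of infinite radius and a three-channel cubic nonlinearity in coordinate space. Under the sector condition, the shape of the kernel retains at most six numbers from the input: a centre, an anisotropy and two lengths. The variance $K_{A,B}(r,r)$ decays as $1/|r|$. For $A=aI_2$, $B=\ell^2I_2$ and $a\to\infty$, the normalized kernel tends to the inverse multiquadric $(1+|r-r'|^2/\ell^2)^{-1/2}$, which defines an $SE(2)$-invariant GP of the kind considered in \cite{holderrieth}.

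Two facts made the derivation possible. The motions taking one point to another form a projective line, which turns the filter average into the X-ray transform and enlarges the symmetry to $SL(4,\R)$. The phases of weakly coupled bubbles synchronize, which prevents the kernel from splitting.

Our results do not cover the large-depth behaviour for filters of finite radius or nonzero angular mode, or the limits of inputs that violate (i). They also do not cover the single-channel nonlinearity $|z|^2z$, whose recursion contains the additional term $4K(r,r)K(r',r')K(r,r')$.

\end{document}
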